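# A Sharp Sample Growth Condition for the Spectral Stochastic Gradient Method with Additional Sampling and Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LSNM-BB-G method of Krklec Jerinkić, Ruggiero and Trombini minimizes a smooth expectation. It reuses each mini-batch for a cycle of spectral gradient steps and tests every step on an independent sample. For nonconvex problems with bounded iterates, its authors prove that the lower limit of the gradient norm is zero almost surely. We determine when the full limit is zero.

Let $N_j$, $D_j\le N_j$ and $m_j$ be the prescribed mini-batch size, additional sample size and cycle length after $j$ rejections. We assume a sufficiently small test constant, $m_j=o(N_j^{1/6})$, and $\sum_jD_j^{-4/3}<\infty$, which is automatic in the original method. The gradients then vanish almost surely, for every admissible problem and on runs with bounded sample gradients, if and only if $\sum_j D_j^{1/2}N_j^{-3/2}<\infty$. In particular, $\sum_j1/N_j$ may diverge, and a smaller additional sample can restore convergence. Necessity is shown by a two-dimensional problem with unbounded iterates. For arbitrary cycle lengths we obtain the lower limit without bounded iterates, and two sufficient conditions for the full limit.

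**Keywords:** stochastic gradient method, Barzilai-Borwein rules, additional sampling, infinite sum minimization, almost sure convergence

## 1 Introduction

We study the infinite sum problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[F(x,\xi)],\tag{1}$$

where each $F(\cdot,\xi)$ has a Lipschitz continuous gradient and may be nonconvex.

Krklec Jerinkić, Ruggiero and Trombini [1] introduced the method **LSNM-BB-G** for (1). It takes Barzilai-Borwein (BB) steps [2], with a non-monotone line-search, on a mini-batch that stays fixed during a cycle of iterations. An independent additional sample accepts or rejects each trial point, and a rejection enlarges both samples. Their main result for (1), [1, Theorem 3], states that $\liminf_k\|\nabla f(x_k)\|=0$ almost surely if the iterates are bounded. The full limit is obtained there for the finite sum version, for strongly convex $f$, or when the realized sampling errors are summable [1, Theorems 1 and 4, Remark 3].

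Additional sampling is also used in second-order, trust-region, proximal and box-constrained methods [3, 4, 5, 6], and cycles of spectral steps appear in [7]. These works concern finite sums, where the sample size can increase only finitely many times.

For expectations, full-limit results are available for trust-region methods whose sampling accuracy is tied to the radius [8, 9]. The recent method [10] adapts the sample size without an acceptance test and has an ergodic guarantee in the nonconvex case. For a constant step and fresh batches of size $N_k$, the standard descent inequality [11] gives the full limit when $\sum_k1/N_k<\infty$. We know of no earlier necessary and sufficient growth condition for an additional sampling method.

We index the sizes $N_j,D_j$ and the cycle length $m_j$ by the number $j$ of past rejections. Under the assumptions of Section 2, and on runs with bounded sample gradients, we prove the following.

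- If $m_j=o(N_j^{1/6})$, which covers the constant and logarithmic rules of [1], then $\nabla f(x_k)\to0$ almost surely provided that
$$\sum_{j}\frac{\sqrt{D_j}}{N_j^{3/2}}<\infty.\tag{2}$$
This is Theorem 2. Condition (2) is strictly weaker than $\sum_j1/N_j<\infty$.
- For every schedule violating (2), and any cycle lengths, there is a problem on which the gradients fail to vanish with probability arbitrarily close to one (Theorem 3). Its sample gradients are bounded along the run, but its iterates are not.
- For arbitrary cycle lengths, the lower limit is zero. The full limit is zero if $\sum_jD_j^{-1/2}<\infty$, or if the iterates are bounded and the critical values of $f$ have empty interior (Theorem 1).

The intuition behind (2) is as follows. A step can increase $f$ only when the gradient is as small as the mini-batch noise $N_j^{-1/2}$, and the increase is then of order $1/N_j$. Such a step is accepted only if the gradient of the additional sample is equally small, which has probability about $\sqrt{D_j/N_j}$.

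Three ingredients come from elsewhere. Lemma 3 uses the fourth moment method [12, 13] to obtain a bound of Feige's type [14]. The argument with critical values is classical in stochastic approximation [15]. The counterexample is inspired by noise-driven ratchets [16].

Section 2 recalls the method and lists the assumptions. Sections 3 and 4 treat arbitrary and short cycles, respectively. Section 5 proves that (2) is necessary, and Section 6 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$. We write $t^\pm=\max\{\pm t,0\}$ and abbreviate "almost surely" by "a.s.". For a sample $\mathcal S$, the average of $F(\cdot,\xi)$ over $\mathcal S$ is $f_{\mathcal S}$.

## 2 The LSNM-BB-G method

We call $j$ the *level*. The sequences $N_j,D_j,m_j$ of positive integers are fixed in advance. Every new sample is i.i.d. and independent of the past.

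**Algorithm 1 (LSNM-BB-G [1])**

Given $x_0$, $\eta,\beta\in(0,1)$, $c_{min},C_{max}>0$, $0<\gamma_{min}<\gamma_{max}$, $\gamma_0\in[\gamma_{min},\gamma_{max}]$ and tolerances $\zeta_k\ge0$, set $k=j=0$.

1. Start a cycle by drawing a mini-batch $\mathcal N$ of size $N_j$.
2. Set $g_k=\nabla f_{\mathcal N}(x_k)$. If $k>0$, let $\gamma_k$ be the projection onto $[\gamma_{min},\gamma_{max}]$ of $1/\|g_k\|$ at the first iteration of a cycle, and of a BB-like value otherwise.
3. Set $\bar x_k=x_k-t_k\gamma_kg_k$, with the largest $t_k\in\{1,\beta,\beta^2,\dots\}$ such that
$$f_{\mathcal N}(\bar x_k)\le f_{\mathcal N}(x_k)-\eta t_k\gamma_k\|g_k\|^2+\zeta_k.\tag{3}$$
4. Draw $\mathcal D_k$ of size $D_j$ and test the stochastic descent condition
$$f_{\mathcal D_k}(\bar x_k)\le f_{\mathcal D_k}(x_k)-c_{min}\|\nabla f_{\mathcal D_k}(x_k)\|^2+C_{max}\zeta_k.\tag{4}$$
5. If (4) fails, set $x_{k+1}=x_k$, increase $k$ and $j$ by one, and go to 1. Otherwise set $x_{k+1}=\bar x_k$ and increase $k$ by one. Then go to 1 if the cycle has had $m_j$ iterations, and to 2 if it has not.

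The BB-like value may be any measurable function of the available information.

**Assumption 1.** *The function $f$ is finite and bounded below by $f_{low}$. Each $F(\cdot,\xi)$ has an $L$-Lipschitz continuous gradient, and $\Gamma(x):=\sup_\xi\|\nabla F(x,\xi)\|$ is finite for every $x$.*

After a null set is discarded, this follows from [1, Assumption 5]. It implies that $\Gamma$ is $L$-Lipschitz and $\nabla f=\mathbb E\nabla F(\cdot,\xi)$. Since (3) holds whenever $t_k\gamma_k\le2(1-\eta)/L$, we have

$$t_k\gamma_k\ge\alpha_{min}:=\min\{\gamma_{min},\,2\beta(1-\eta)/L\}.$$

**Assumption 2.** *We have $\sum_k\zeta_k<\infty$ and $c_{min}<\eta\alpha_{min}$.*

For $\gamma_{min}\le1$, this bound on $c_{min}$ follows from the one in [1, Theorem 3].

**Assumption 3.** *The sequences $N_j,D_j$ are nondecreasing, $D_j\le N_j$, and $\sum_jD_j^{-4/3}<\infty$.*

In [1] both sizes increase strictly at each rejection, so Assumption 3 always holds there. We also allow slower growth.

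Instead of assuming bounded iterates, we state our results on the event

$$\mathcal E=\{\sup\nolimits_k\Gamma(x_k)<\infty\}.$$

It contains every run with bounded iterates. It contains all runs if the functions $F(\cdot,\xi)$ are uniformly Lipschitz, as in unregularized logistic regression with bounded features.

## 3 Convergence analysis for arbitrary cycle lengths

Fix an integer $R\ge1$, and let $\tau$ be the first $k$ with $\Gamma(x_k)>R$. Since $\mathcal E$ is the union over $R$ of the events $\{\tau=\infty\}$, it suffices to study the iterations $k<\tau$.

In Sections 3 and 4, $C$ denotes a constant that may change between occurrences and depends only on $R,d,L$ and the scalar parameters of the algorithm. We write $A\lesssim B$ for $A\le CB$. Put

$$s_k=\bar x_k-x_k,\qquad G_k=\nabla f(x_k),\qquad\Delta_k=f(\bar x_k)-f(x_k).$$

For $k<\tau$ we have $\|s_k\|\le\gamma_{max}R$, and $\Gamma\le R':=R(1+L\gamma_{max})$ on the segment $[x_k,\bar x_k]$.

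Let $\mathcal F_k$ be generated by everything drawn before $\mathcal D_k$. Let $I_k$ be the indicator that $k<\tau$ and iteration $k$ is accepted, and $J_k$ the indicator that $k<\tau$ and it is rejected. Set $a_k=\mathbb E(I_k|\mathcal F_k)$ and $p_k=\mathbb E(J_k|\mathcal F_k)$.

Each level contains at most one rejection. Hence, if $j(k)$ is the level of iteration $k$, then for any numbers $u_j\ge0$,

$$\mathbb E\sum_kp_ku_{j(k)}=\mathbb E\sum_kJ_ku_{j(k)}\le\sum_ju_j.\tag{5}$$

This inequality lets us treat bounded and unbounded sample sizes together. We write $j$ for $j(k)$ when no confusion arises.

With $T_k=f_{\mathcal D_k}(\bar x_k)-f_{\mathcal D_k}(x_k)-\Delta_k$, condition (4) reads

$$\Delta_k+T_k+c_{min}\|\nabla f_{\mathcal D_k}(x_k)\|^2\le C_{max}\zeta_k.\tag{6}$$

Given $\mathcal F_k$ and $k<\tau$, the variable $T_k$ is a sum of $D_j$ independent centered terms, each bounded in absolute value by $2R'\|s_k\|/D_j$.

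The first lemma shows that accepted steps are asymptotically descent steps for $f$.

**Lemma 1.** *Let Assumptions 1 and 3 hold. Then a.s., for every $\delta>0$, only finitely many $k$ satisfy both $I_k=1$ and $\Delta_k+c_{min}\|G_k\|^2\ge C_{max}\zeta_k+\delta$.*

*Proof.* Suppose that $k<\tau$ and the stated inequality holds. By (6) and the convexity of $\|\cdot\|^2$, acceptance requires

$$T_k+2c_{min}G_k^T(\nabla f_{\mathcal D_k}(x_k)-G_k)\le-\delta.$$

The left side is a mean of $D_j$ conditionally independent centered variables bounded by a constant $b$. Hoeffding's inequality gives $a_k\le q_j:=\exp(-D_j\delta^2/(2b^2))$, so $a_k\le p_kq_j/(1-q_j)$.

By Assumption 3, $\sum_jq_j/(1-q_j)<\infty$. By (5), the expected number of iterations in question is therefore finite. It remains to take $\delta=1,1/2,1/3,\dots$. □

Next we exclude stalling at a nonstationary point, by the argument of [1, Lemma 4].

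**Lemma 2.** *Let Assumptions 1–3 hold. Then a.s., if only finitely many iterations are accepted, the final iterate is stationary for $f$.*

*Proof.* Condition on the history up to the start of a cycle at iteration $k$, level $j$ and point $x$, with $\nabla f(x)\ne0$. After $n$ consecutive rejections, the next iteration uses fresh samples of sizes $N_{j+n},D_{j+n}$ at the same point. Its trial point $\bar x$ lies in $\mathcal B(x,\gamma_{max}\Gamma(x))$.

On this ball $\nabla F$ is bounded and continuous in its first argument. By the uniform law of large numbers [17, Theorem 7.48], both sample gradients converge uniformly to $\nabla f$ in probability as $n\to\infty$. Thus (3) gives

$$f_{\mathcal D}(\bar x)-f_{\mathcal D}(x)+c_{min}\|\nabla f_{\mathcal D}(x)\|^2\le-(\eta\alpha_{min}-c_{min})\|\nabla f(x)\|^2+o_{\mathbb P}(1).$$

The conditional probability of another rejection tends to zero, so perpetual rejection has probability zero. A union over $k$ finishes the proof. □

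A step that increases $f$ must carry a proportionate risk of rejection.

**Lemma 3.** *Let Assumption 1 hold and let $k<\tau$. If $\Delta_k>2C_{max}\zeta_k$, then*

$$p_k>1/24\qquad\text{or}\qquad\Delta_k\le12R'p_k\|s_k\|/D_j.\tag{7}$$

*Moreover, for any value of $\Delta_k$,*

$$a_k\Delta_k^+\lesssim\zeta_k+p_kD_j^{-1/2}.\tag{8}$$

*Proof.* We condition on $\mathcal F_k$ and omit $k$. Put $b=2R'\|s\|/D_j$, $V=\mathbb ET^2$ and $\delta=\Delta/2$. Under the first hypothesis, $T>-\delta$ forces a rejection by (6).

Assume $p\le1/24$, so that $V>0$. Expansion of the fourth power, Hölder's inequality and the Cauchy-Schwarz inequality give, respectively,

$$\mathbb ET^4\le b^2V+3V^2,\qquad(\mathbb E|T|)^2\ge\frac{V^3}{\mathbb ET^4},\qquad\tfrac14(\mathbb E|T|)^2=(\mathbb ET^+)^2\le Vp.$$

Hence $V\le4p(b^2+3V)$, and so $V\le8pb^2$. Cantelli's inequality gives $p\ge\delta^2/(V+\delta^2)$. Therefore $\delta^2\le pV/(1-p)\le9p^2b^2$, which proves (7).

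Inequality (8) is immediate if $\Delta\le2C_{max}\zeta$ or if the second alternative in (7) holds. Otherwise $p>1/24$, and (6) gives

$$a\Delta\le C_{max}\zeta+\mathbb E|T|\lesssim\zeta+D_j^{-1/2}\lesssim\zeta+pD_j^{-1/2}.\qquad\square$$

**Theorem 1.** *Let Assumptions 1–3 hold, with arbitrary cycle lengths. Then a.s. on $\mathcal E$ we have $\liminf_k\|\nabla f(x_k)\|=0$, and $\nabla f(x_k)\to0$ whenever $f(x_k)$ converges. The values $f(x_k)$ converge*

1. *a.s. on $\mathcal E$, if $\sum_jD_j^{-1/2}<\infty$;*
2. *a.s. on the event that $\{x_k\}$ is bounded, if $f(\{\nabla f=0\})$ has empty interior.*

*Proof.* We work on $\{\tau=\infty\}$. By Lemma 2 we may assume that infinitely many iterations are accepted. Along these iterations, Lemma 1 gives

$$f(x_{k+1})-f(x_k)\le-c_{min}\|G_k\|^2+o(1).\tag{9}$$

Since $f$ is bounded below, the lower limit of $\|G_k\|$ is zero. If $f(x_k)$ converges, then $G_k\to0$ along the accepted iterations. Every iterate equals the iterate at the next accepted iteration, so the whole sequence $G_k$ tends to zero.

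In case 1, (5) and (8) give $\mathbb E\sum_kI_k\Delta_k^+<\infty$. A sequence that is bounded below and has summable increases converges.

In case 2, let $X$ be the closure of $\{x_k\}$, and suppose that $f(x_k)$ does not converge. The compact set $f(X\cap\{\nabla f=0\})$ is nowhere dense. It therefore misses some interval $[u,u']$ with

$$\liminf f(x_k)<u<u'<\limsup f(x_k).$$

On $X\cap f^{-1}([u,u'])$ the gradient is bounded away from zero. By (9), for large $k$ no step from this set increases $f$, and no step at all increases $f$ by more than $u'-u$. Thus $f(x_k)\le u'$ for all large $k$, a contradiction. □

**Remark 1.** By Sard's theorem, the condition in case 2 holds whenever $f\in C^d(\mathbb R^d)$.

## 4 Convergence analysis for short cycles

Throughout this section, Assumptions 1–3 hold and $m_j=o(N_j^{1/6})$.

Lemmas 4–6 concern a single cycle, starting at iteration $k_0<\tau$, point $x$ and level $j$. Their expectations are conditional on the history before the mini-batch $\mathcal N=(\xi_1,\dots,\xi_N)$ is drawn. We omit the index $j$, and $\sum'$ runs over the iterations $k<\tau$ of the cycle. The phrase "for large $j$" refers to a deterministic threshold that does not depend on the history.

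Define

$$G=\nabla f(x),\quad e=\nabla f_{\mathcal N}-\nabla f,\quad v(y)=\mathbb E\|\nabla F(y,\xi)-\nabla f(y)\|^2,\quad v=v(x),$$

$$S=\|G\|^2+\frac vD,\qquad w=w_j=\frac{\sqrt D}{N^{3/2}}+D^{-4/3},\qquad\omega=\min\{S,w\},$$

$$\hat p=\mathbb E{\sum}'J_k,\qquad\hat\zeta=\mathbb E{\sum}'\zeta_k.$$

Note that $v,S\le R^2$ and $w\ge N^{-4/3}$. If $Z$ is the mean of $n$ independent copies of $\nabla F(x,\xi)-G$, expansion gives

$$\mathbb E\|Z\|^2=v/n,\qquad\mathbb E\|Z\|^4\le3v^2/n^2+4R^2v/n^3.\tag{10}$$

A level may contain arbitrarily many cycles, so an error incurred in every cycle cannot be summed directly by (5). The next lemma bounds an error of size $\omega$ in terms of descent and rejection probability.

**Lemma 4.** *We have $\omega\lesssim\mathbb E(I_{k_0}\Delta_{k_0}^-)+\hat pw+\hat\zeta$.*

*Proof.* Omit the index $k_0$ and put $\bar p=\mathbb EJ\le\hat p$. The variable $U=T+c_{min}\|\nabla f_{\mathcal D}(x)\|^2$ has mean $c_{min}S$. On acceptance, (6) gives $U\le\Delta^-+C_{max}\zeta$. Hence

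$$c_{min}S\le\mathbb E(I\Delta^-)+C_{max}\zeta+(\bar p\,\mathbb EU^2)^{1/2}.$$

Let $Z=\nabla f_{\mathcal D}(x)-G$. Since $|T|\le\|Z\|\|s\|+L\|s\|^2$ and $\|s\|\le\gamma_{max}(\|G\|+\|e(x)\|)$, we have

$$|U|\lesssim\|G\|^2+\|Z\|^2+\|e(x)\|^2.$$

By (10) and $D\le N$, it follows that $\mathbb EU^2\lesssim S^2+S/D^2$. Thus

$$c_{min}S\le\mathbb E(I\Delta^-)+C_{max}\zeta+C\sqrt{\bar p}\,S+C\sqrt{\bar pS}/D.$$

If $C\sqrt{\bar p}>c_{min}/4$, then $w\lesssim\bar pw$. Otherwise Young's inequality gives $S\lesssim\mathbb E(I\Delta^-)+\zeta+\bar p/D^2$, and $D^{-2}\le w$. □

Put $r=N^{-1/4}$, and let $\mathcal G$ be the event that both

$$\|e(y)\|\le N^{-5/12}\quad\text{for all }y\in\mathcal B(x,m\gamma_{max}R)\text{ with }\Gamma(y)\le R',\tag{11}$$

$$\|e(y)-e(x)\|\le N^{-2/3}\quad\text{for all }y\in\mathcal B(x,r).\tag{12}$$

**Lemma 5.** *There is a constant $c_1>0$ such that $\mathbb P(\mathcal G^c\,|\,\xi_i)\le\exp(-c_1N^{1/6})$ for large $j$ and all $i\le N$.*

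*Proof.* Each of the two sets of points $y$ contains a $1/N$-net with at most $(CmN)^d$ elements. The centered terms averaged in (11) are bounded by $2R'$, and those in (12) by $2Lr$. In both cases, the ratio of the threshold to this bound is a constant times $N^{-5/12}$.

The map $e$ is $2L$-Lipschitz. Passing to a net point and removing the $i$-th term therefore change the left sides by $O(1/N)$, which is less than half of either threshold for large $j$.

Apply Hoeffding's inequality to each coordinate of the other $N-1$ terms. The failure probability at one net point is at most $2d\exp(-2c_1N^{1/6})$ for a suitable $c_1>0$. The nets have size polynomial in $N$, so a union bound concludes the proof. □

The following lemma is the central estimate.

**Lemma 6.** *Let $Y=\sum'I_k(\Delta_k^+-\frac13\Delta_k^-)$. For every $\delta>0$ there is a constant $C_\delta$ such that, for large $j$,*

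$$\mathbb EY\le C_\delta(\hat pw+\hat\zeta)+\delta\omega.$$

*Proof. Step 1: mini-batches outside $\mathcal G$.* Within a cycle, $\|g_{k+1}\|\le(1+L\gamma_{max})\|g_k\|$. Hence $\sum'\|s_k\|\le\exp(Cm)(\|G\|+\|e(x)\|)$, and smoothness of $f$ gives

$$Y\le\exp(Cm)(\|G\|^2+\|e(x)\|^2).$$

We have $\|e(x)\|^2\le N^{-1}\sum_i\|\nabla F(x,\xi_i)-G\|^2$. Applying Lemma 5 to each term yields

$$\mathbb E(Y\mathbf 1_{\mathcal G^c})\le\exp(Cm-c_1N^{1/6})(\|G\|^2+v).$$

Now $\|G\|^2+v\le NS\lesssim N^{7/3}\omega$ and $m=o(N^{1/6})$. The right side is therefore at most $\delta\omega/2$ for large $j$.

*Step 2: cycles that leave $\mathcal B(x,r)$.* If $\|e\|\le\varepsilon$ on $[x_k,\bar x_k]$, then (3) implies

$$\Delta_k\le-(\eta\|g_k\|-\varepsilon)\|s_k\|+\zeta_k.\tag{13}$$

On $\mathcal G$ we may take $\varepsilon=N^{-5/12}$. With $\kappa=\eta/(2\gamma_{max})$, this gives $\Delta_k\le-\kappa\|s_k\|^2+CN^{-5/6}+\zeta_k$. Since $\Delta^+-\frac13\Delta^-=\frac13\Delta+\frac23\Delta^+$, we obtain

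$$Y\le-\frac\kappa3{\sum}'I_k\|s_k\|^2+CmN^{-5/6}+{\sum}'\zeta_k.$$

If an accepted step leaves $\mathcal B(x,r)$, then $\sum'I_k\|s_k\|^2\ge r^2/m=N^{-1/2}/m$. As $m^2=o(N^{1/3})$, in that case $Y\le\sum'\zeta_k$ for large $j$.

Let $H_k$ be the $\mathcal F_k$-measurable indicator that $\mathcal G$ occurs, $x_k,\bar x_k\in\mathcal B(x,r)$, and $\Delta_k>(1+2C_{max})\zeta_k$. Whether or not the cycle leaves the ball,

$$Y\mathbf 1_{\mathcal G}\le C{\sum}'\zeta_k+{\sum}'I_kH_k\Delta_k.\tag{14}$$

*Step 3: acceptance of an increasing step.* Suppose $H_k=1$. By (11) and (12), inequality (13) holds with

$$\varepsilon=\|e(x)\|+N^{-2/3}\le2N^{-5/12}.$$

Since $\Delta_k>\zeta_k$, it gives $\eta\|g_k\|<\varepsilon$. Consequently $\|s_k\|,\|G_k\|\lesssim\varepsilon$ and $\zeta_k\le\Delta_k\lesssim\varepsilon^2$. From (7) and $\varepsilon/D\le2w$ we get

$$a_k\Delta_k\lesssim p_k(a_k\varepsilon^2+w).\tag{15}$$

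We claim that there is $\psi\ge0$, depending only on the mini-batch, such that

$$a_k\varepsilon^2\lesssim w+\psi,\qquad\mathbb E(\psi-Kw)^+\lesssim K^{-1/3}\omega\quad\text{for all }K\ge1.\tag{16}$$

First let $v\le N^{-1/3}$, and take $\psi=\|e(x)\|^2$. The first bound is clear. By (10), $\mathbb E\psi^2\lesssim(v/N)N^{-4/3}$, so

$$\mathbb E(\psi-Kw)^+\le\frac{\mathbb E\psi^2}{Kw}\lesssim\frac v{KN}\le\frac\omega K.$$

Now let $v>N^{-1/3}$, and put $W=\|e(x)\|\sqrt{N/v}$. Then $\mathbb EW^4\lesssim1$ and $\varepsilon\le(1+W)\sqrt{v/N}$. By (4) and smoothness, acceptance requires

$$c_{min}\|\nabla f_{\mathcal D_k}(x_k)\|^2\le\|\nabla f_{\mathcal D_k}(x_k)\|\|s_k\|+C\varepsilon^2,$$

and hence $\|\nabla f_{\mathcal D_k}(x_k)\|\lesssim\varepsilon$.

The function $\sqrt{v(\cdot)}$ is $L$-Lipschitz and $r\le N^{-1/12}\sqrt v$, so $v(x_k)\ge v/2$ for large $j$. Some coordinate of $\nabla F(x_k,\xi)$ therefore has variance at least $v/(2d)$.

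We use the following consequence of the Berry-Esseen theorem [18, Section XVI.5]. Consider $n$ i.i.d. variables with variance $u>0$ that deviate from their expectation by at most $b$. Their mean lies in any given interval of length $\lambda$ with probability at most $\lambda\sqrt{n/u}+6b/\sqrt{nu}$. Applied to the coordinate above, this gives $a_k\lesssim\varepsilon\sqrt{D/v}+1/\sqrt{Dv}$. Thus

$$a_k\varepsilon^2\lesssim(1+W)^3\left(\frac{v\sqrt D}{N^{3/2}}+\frac{\sqrt v}{N\sqrt D}\right).$$

Each term in parentheses is at most $Cw$. Each is also at most $v/D\le S$, because $D\le N$ and $v>N^{-1/3}$. Take $\psi=W^3\omega$. Then $(\psi-Kw)^+\le\omega W^4K^{-1/3}$, and (16) follows.

*Step 4: summation over the cycle.* Since $\sum'J_k\le1$, (15) and (16) give

$$\mathbb E{\sum}'I_kH_k\Delta_k=\mathbb E{\sum}'a_kH_k\Delta_k\lesssim\mathbb E\Big[(w+\psi){\sum}'J_k\Big]\lesssim(1+K)\hat pw+K^{-1/3}\omega.$$

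Choose $K$ so that the last term contributes at most $\delta\omega/2$, and combine this with (14) and Step 1. □

We can now prove the main convergence theorem.

**Theorem 2.** *Let Assumptions 1–3 hold, let $m_j=o(N_j^{1/6})$, and suppose that $\sum_j\sqrt{D_j}/N_j^{3/2}<\infty$. Then a.s. on $\mathcal E$,*

$$\sum_k|f(x_{k+1})-f(x_k)|<\infty\qquad\text{and}\qquad\lim_{k\to\infty}\|\nabla f(x_k)\|=0,$$

*and every limit point of $\{x_k\}$ is stationary for (1).*

*Proof.* By Lemma 4 we can fix $\delta>0$ such that $\delta\omega\le\frac13\mathbb E(I_{k_0}\Delta_{k_0}^-)+\hat pw+\hat\zeta$. Lemma 6 then gives a constant $C_*$ such that, for every cycle with large $j$,

$$\mathbb E{\sum}'I_k\big(\Delta_k^+-\tfrac23\Delta_k^-\big)\le C_*(\hat pw_j+\hat\zeta).\tag{17}$$

After enlarging $C_*$, inequality (8) gives (17) at the finitely many remaining levels.

Let $P_n$ and $Q_n$ be the unconditional expectations of $\sum I_k\Delta_k^+$ and $\sum I_k\Delta_k^-$ over the first $n$ cycles. Both are finite. Summing (17) and using (5), we find

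$$P_n-\tfrac23Q_n\le C_*\Big(\sum_jw_j+\sum_k\zeta_k\Big)<\infty.$$

Telescoping gives $Q_n-P_n\le f(x_0)-f_{low}$. Adding these inequalities bounds $Q_n$, and hence $P_n$, uniformly in $n$. Thus $\sum_kI_k|\Delta_k|<\infty$ a.s. This proves the first assertion on $\{\tau=\infty\}$ for every $R$. The others follow from Theorem 1 and the continuity of $\nabla f$. □

## 5 Necessity of the growth condition

**Theorem 3.** *Fix the parameters of Algorithm 1 with $c_{min}<\eta\gamma_{min}$ and $\sum_k\zeta_k<\infty$, any cycle lengths and any BB-like rule. Let Assumption 3 hold and let $\sum_j\sqrt{D_j}/N_j^{3/2}=\infty$. For every $\delta\in(0,1)$ there is a problem in $\mathbb R^2$, satisfying Assumptions 1 and 2 and with $F$ bounded below, such that from $x_0=0$ the event $\mathcal E$ is certain and*

$$\mathbb P\Big(\limsup_{k\to\infty}\|\nabla f(x_k)\|>0\Big)\ge1-\delta.$$

*Proof.* Write $x=(y,z)$. Noise in $y$ will drive $z$ up a staircase of small cells, which is interrupted by steep descents.

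*Step 1: the cells.* Fix smooth functions $\varphi,\chi:\mathbb R\to[0,1]$ as follows.

- The function $\varphi$ is supported in $[-1,2]$, equals $1$ on $[0,1]$, and has integral $2$.
- The function $\chi$ is supported in $[-\frac34,\frac34]$, equals $1$ on $[-\frac14,\frac14]$, and its integer translates sum to $1$.

For an integer $q\ge2$, put $h=1/q$, $P=16q$ and $\chi_i(y)=\sum_{l\in\mathbb Z}\chi(y-i-lP)$ for $1\le i\le P$. Define

$$\Psi(y,u)=\int_0^u\Big[h\sin^2(\pi t/h)\mathbf 1_{[1,P+1]}(t)-\sum_{i=1}^P\chi_i(y)\varphi(t-i)\Big]dt.$$

Then $\Psi=0$ for $u\le0$, and $\Psi=hP/2-2=6$ for $u\ge P+2$. At most two of the $\chi_i$ are nonzero at any point. Hence $\nabla\Psi$ is bounded and Lipschitz with a constant $M$ independent of $q$.

In Step 4 we shall divide $[0,\infty)$ into consecutive intervals, called cells. A cell has a scale $\varepsilon$ of the form $\varepsilon_n=2^{-n}\varepsilon_0$, $n\ge0$, and length $(P+2)\varepsilon$. It is called *halving*, *climbing* or *doubling* according as the next cell has scale $\varepsilon/2$, $\varepsilon$ or $2\varepsilon$.

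Let $\varepsilon(z)$ interpolate linearly the scales at the left endpoints, with $\varepsilon(z)=\varepsilon_0$ for $z\le0$. This function is $1$-Lipschitz. Set

$$f(y,z)=\mu\Big[\frac{y^2}2-\frac h4\int_0^z\varepsilon(t)\,dt+\sum_c\varepsilon_c^2\,\Psi\Big(\frac y{\varepsilon_c},\frac{z-z_c}{\varepsilon_c}\Big)\Big],\qquad F(x,\xi)=f(x)+\xi y.$$

The sum runs over the climbing cells, with left endpoints $z_c$ and scales $\varepsilon_c$, and $\xi$ is uniform on $[-\sigma,\sigma]$. The gradient of each summand vanishes when $z$ is outside the interior of its cell. So $\nabla F$ is Lipschitz with $L=\mu(M+2)$.

Choose $\mu$, and then $q$, so that

$$L\gamma_{max}\le\beta(1-\eta),\qquad h\le\mu\gamma_{min}/2,$$

and put $\varepsilon_0=\gamma_{max}\sigma/(8P)$. Then $\alpha_{min}=\gamma_{min}$, Assumption 2 holds, and $t_k=1$ for all $k$.

Since $|\partial_yf-\mu y|\le\mu M\varepsilon_0$ and $\mu\gamma_{max}\le1$, the strip $|y|\le M\varepsilon_0+\sigma/\mu$ is invariant. On this strip, $\Gamma$ is at most $\sigma$ times a constant independent of $\sigma$ and of the cells. Fix $\sigma$ so small that $\Gamma\le1/\gamma_{max}$ there. Then $\mathcal E$ is certain, and every cycle starting at $k>0$ begins with $\gamma_k=\gamma_{max}$.

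*Step 2: irreversible progress.* In a climbing cell write $u=(z-z_c)/\varepsilon_c$, and call $1\le u<P+1$ its middle part. Place a *marker* at each $u\in h\mathbb Z\cap[1,P+1]$.

Outside the middle parts, $\partial_zf\le-\mu h\varepsilon/8$ for all $y$ in a cell of scale $\varepsilon$. There we place markers at the cell endpoints and at spacing at most $\gamma_{min}\mu h\varepsilon/8$. This requires at most $V$ markers per cell, where $V\ge1$ does not depend on the sequence of cells.

At every marker, $\partial_zf\le0$ for all $y$. The map $z\mapsto z-\gamma\partial_zf(y,z)$ is nondecreasing for $\gamma\le\gamma_{max}$. Hence, once an iterate has reached a marker, no later iterate or trial point lies to its left.

Call $(y,z)$ *favorable* in either of two cases:

- $z$ is outside the middle parts;
- $z$ is in a middle part, $u\in[i,i+1)$, and $\chi_i(y/\varepsilon_c)=1$.

In the second case $\partial_zf\le-\mu\varepsilon_c/2$, so a step advances $z$ by at least $h\varepsilon_c$. In both cases, an accepted step from a favorable point reaches or passes the next marker.

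*Step 3: the probability of progress.* Call the first iteration of a cycle with $k>0$ an *attempt*. It *succeeds* if it is accepted and its trial point $(\bar y,\bar z)$ is favorable. The coordinate $\bar z$ is known before the mini-batch is drawn. An attempt at level $j$ is *late* if $\bar z$ lies in a climbing cell of scale $\varepsilon_n$ with $N_j>4^n$.

We claim that an attempt that is not late succeeds with conditional probability at least $\rho\sqrt{D_j/N_j}$, where $\rho>0$ does not depend on the cells.

Let $\xi_{\mathcal N},\xi_{\mathcal D}$ be the two sample means of $\xi$. For a mean $\bar\xi$ of $l$ copies, the density of $\sqrt l\,\bar\xi/\sigma$ is at least an absolute constant $b_0>0$ on $[-\frac12,\frac12]$. Indeed, each such density is continuous and positive there, and the densities converge uniformly to a normal density [18, Section XV.5].

Assume $\partial_yf(x_k)\ge0$; in the other case, reverse the signs of both sample means. As $\xi_{\mathcal N}$ ranges over $[\sigma/(4\sqrt{N_j}),\sigma/(2\sqrt{N_j})]$, the coordinate $\bar y$ covers an interval of length $2P\varepsilon_0/\sqrt{N_j}$.

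If $\bar z$ is in a middle part of scale $\varepsilon_n$, this length is at least $2P\varepsilon_n$, because the attempt is not late. Each period of length $P\varepsilon_n$ contains favorable values of total length at least $\varepsilon_n/2$. So at least a fraction $1/(4P)$ of the interval is favorable. If $\bar z$ is outside the middle parts, the whole interval is favorable. Thus, with probability at least $b_0/(16P)$, the mean $\xi_{\mathcal N}$ lies in the stated range and the trial point is favorable.

Put $\theta=(1+\eta)/2$. Given such a value of $\xi_{\mathcal N}$, the event $\theta\xi_{\mathcal N}\le\xi_{\mathcal D}\le\xi_{\mathcal N}$ has probability at least $\frac14b_0(1-\theta)\sqrt{D_j/N_j}$. On this event,

$$g_k^T\nabla f_{\mathcal D_k}(x_k)\ge\theta\|g_k\|^2,\qquad\|\nabla f_{\mathcal D_k}(x_k)\|\le\|g_k\|.$$

Therefore

$$f_{\mathcal D_k}(\bar x_k)-f_{\mathcal D_k}(x_k)\le-\gamma_{max}\big(\theta-\tfrac12L\gamma_{max}\big)\|g_k\|^2\le-\eta\gamma_{max}\|g_k\|^2,$$

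and (4) holds. This proves the claim.

*Step 4: the order of the cells.* Put $A=\log(1/\delta)$, $\lambda=\rho/(4V)$, $B_{-1}=0$ and

$$B_n=\sum_{j\ge1:\,N_j\le4^n}\sqrt{D_j/N_j},\qquad K_n=\begin{cases}\lfloor\lambda(B_n-B_{n-1})\rfloor&\text{if }\lambda B_n>n^2+A,\\0&\text{otherwise.}\end{cases}$$

Each $B_n$ is finite because $N_j\to\infty$. Moreover,

$$\sum_n4^{-n}(B_n-B_{n-1})\ge\frac14\sum_{j\ge1}\frac{\sqrt{D_j}}{N_j^{3/2}}=\infty.$$

Since $K_n\ge\lambda(B_n-B_{n-1})-n^2-A-1$, we get $\sum_nK_n\varepsilon_n^2=\infty$.

At a cell endpoint, the *height* $f(y,z)-\mu y^2/2$ does not depend on $y$. As $h(P+2)/4\le5$, a climbing cell of scale $\varepsilon$ raises the height by at least $\mu\varepsilon^2$. Any other cell lowers it by at most $10\mu\varepsilon^2$.

Arrange the cells in stages $n=0,1,\dots$. Stage $n$ consists, in order, of:

1. $K_n$ climbing cells of scale $\varepsilon_n$;
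2. a *cliff*, made of $n$ doubling and then $n$ halving cells, included exactly when $n\ge1$ and the current height is at least $20\mu\varepsilon_0^2$;
3. one halving cell.

A cliff lowers the height by at most $20\mu\varepsilon_0^2$, and the cells in item 3 lower it by a finite total amount. The heights are therefore bounded below. The variation in $z$ within a cell is uniformly bounded, so $f-\mu y^2/2$ is bounded below, and so is $F$.

There are infinitely many cliffs, since otherwise $\sum_nK_n\varepsilon_n^2=\infty$ would send the height to infinity. Each cliff contains a cell of scale $\varepsilon_0$, so the cells cover $[0,\infty)$.

If $K_n>0$, the number of cells up to the last climbing cell of stage $n$ is at most $\lambda B_n+n^2<2\lambda B_n-A$. Hence

$$\text{these cells contain fewer than }\rho B_n/2-A\text{ markers.}\tag{18}$$

*Step 5: all cliffs are crossed.* Let $X_t$ be the number of successes among the first $t$ attempts, and $\Lambda_t$ the sum of their conditional success probabilities. Since $1-p+p\exp(-1)\le\exp(-p/2)$, the process $\exp(\Lambda_t/2-X_t)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-\delta$,

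$$X_t\ge\Lambda_t/2-A\quad\text{for all }t.\tag{19}$$

We work on this event. The first accepted step after a success reaches a new marker, and $0$ is a marker. Thus at least $X_t$ markers have been reached after $t$ attempts.

Suppose that attempt $t+1$ is the first late one, and that its cell has scale $\varepsilon_n$. The earlier attempts include the first iteration of every level $j\ge1$ with $N_j\le4^n$. By Step 3, $\Lambda_t\ge\rho B_n$. By (19), $[0,\bar z]$ contains at least $\rho B_n/2-A$ markers, contradicting (18). So no attempt is late.

There are infinitely many attempts, because cycles are finite. If the level stays bounded, their success probabilities are bounded away from zero. Otherwise the probabilities sum to at least $\rho\sum_{j\ge1}\sqrt{D_j/N_j}=\infty$. In both cases $X_t\to\infty$, so $z_k\to\infty$.

Finally, every cliff contains a point $z^*$ with $\partial_zf(y,z^*)=-\mu h\varepsilon_0/4$ for all $y$. If $z_k<z^*\le z_{k+1}$, then $z^*-z_k\le\gamma_{max}|\partial_zf(x_k)|$. Hence

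$$\mu h\varepsilon_0/4\le(1+L\gamma_{max})|\partial_zf(x_k)|\le2\|\nabla f(x_k)\|.$$

This happens for infinitely many $k$. □

Theorems 2 and 3 together give the announced criterion.

**Corollary 1.** *Fix parameters with $c_{min}<\eta\gamma_{min}$ and $\sum_k\zeta_k<\infty$. Let Assumption 3 hold and let $m_j=o(N_j^{1/6})$. Then $\nabla f(x_k)\to0$ a.s. on $\mathcal E$, for every starting point and every problem satisfying Assumptions 1 and 2, if and only if (2) holds.*

**Remark 2.** The following schedules illustrate Corollary 1.

- The schedule $N_j=j+5$, $D_j=j+1$ of [1, Section 5.4] violates (2), so it does not guarantee the full limit on $\mathcal E$.
- Keeping $N_j=j+5$ and taking $D_j=\lceil(j+1)^\theta\rceil$, with $3/4<\theta<1$, restores the guarantee. Here $\sum_j1/N_j=\infty$.
- With these same $D_j$, and $N_j\ge D_j$ of order $j^a$, the condition is $a>(2+\theta)/3$. Sublinear mini-batch growth is therefore possible.
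- If $D_j=j+1$ and $N_j\ge D_j$ is of order $j\log^aj$, the condition is $a>2/3$.

## 6 Conclusions

For short cycles and under Assumptions 1–3, the series $\sum_j\sqrt{D_j}/N_j^{3/2}$ decides whether **LSNM-BB-G** is guaranteed to drive the whole gradient sequence to zero on runs with bounded sample gradients. The additional sample filters out steps that increase the objective, which permits slower mini-batch growth than summability of the variances would require.

Two questions remain open. We do not know whether (2) is sufficient for longer cycles, such as $m_j$ of order $\sqrt{N_j}$ or $N_j$, for which Theorem 1 is available. We also do not know whether (2) remains necessary when the iterates are required to be bounded. By Theorem 1, a bounded counterexample would need a whole interval of critical values.
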